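# Determining the Scaling Law of the Gap Between 1-Bit and Full-Precision Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with 1-bit weights improve as they grow, which suggests that width can replace precision. We ask how many 1-bit neurons it takes to imitate one full-precision neuron. For the two-layer ReLU model of Daliri, Song and Yang, with width $m$, dimension $d$ and a random target neuron, we prove that the least relative squared error is $\Theta((\log m)^{-3/2}+d^{-3/4})$. So the scaling law is logarithmic in the width, and it has an irreducible term. If each neuron may use any $L$ weight values, the irreducible term is asymptotic to
$$\frac{\sqrt2}{3\pi^{3/2}}\,\Gamma\Big(1-\frac3{2L}\Big)\,d^{-\frac32(1-1/L)}.$$
A single fixed codebook, the roots of the $L$-th Hermite polynomial, attains this constant. In high dimension we also determine the exchange rate between bits and width: the error is $\Theta((L^2\log m)^{-3/2})$, with absolute constants, once $m$ exceeds a fixed power of $L$. The lower bounds allow unbounded real output weights and apply to every training algorithm.

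## 1 Introduction

Large language models are costly to store and run, and lowering the precision of their weights is a standard remedy. BitNet [WMD+23] and its ternary successor [MWM+24] use only two or three weight values, yet they approach full-precision models as they grow. Empirical scaling laws describe such trends by a power of the model size, often with an irreducible term added [KMH+20, HBM+22].

Daliri, Song and Yang [DSY24] proposed a two-layer model for this phenomenon. Each neuron stores a sign vector, a real scale and a real offset. They study the training loss and the *generalization difference*, which is the gap between the outputs of the 1-bit and full-precision networks. Their model raises a question that comes before any analysis of training:

> *How small can this gap be, as a function of width, dimension and precision, when the full-precision network is a single neuron?*

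Section 4 answers the question with matching upper and lower bounds. Relative squared error $\epsilon$ takes $\exp(\Theta(\epsilon^{-2/3}))$ one-bit neurons, until a floor is reached that no width removes. We compute the floor with its leading constant at every fixed precision.

| Precision | Optimal codebook, up to scale | Floor as $d\to\infty$ |
|---|---|---|
| 1 bit | $\{-1,+1\}$ | $\approx0.307\,d^{-3/4}$ |
| 1.58 bits | $\{-1,0,+1\}$ | $\approx0.150\,d^{-1}$ |
| 2 bits | roots of $z^4-6z^2+3$ | $\approx0.121\,d^{-9/8}$ |

The exponents have a common origin. A ReLU has energy of order $k^{-3/2}$ above polynomial degree $k$. With $L$ values per neuron, $m$ neurons can reproduce degrees up to order $L^2\log m$. No number of neurons gets past order $d^{1-1/L}$, the degree at which a random monomial starts to contain an $L$-th power.

Section 5 draws the consequences for the generalization difference. Complete proofs are in the appendix.

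## 2 Related Work

**Expressive Power of Quantized Networks.** Deep quantized networks approximate broad function classes [DLXS19, GL21]. Trade-offs between depth and precision are studied in [OSB24, Sol26]. The closest negative results are due to Yayla et al. [YGR+21] and Zhang [Zha26]. The first gives a function of two real inputs that binarized networks with one hidden layer cannot approximate. The second gives counterexamples for weights in $\{0,1\}$, along with upper bounds on the effect of rounding. These counterexamples use specially constructed targets and fixed alphabets. We treat a typical neuron and freely chosen alphabets, and obtain matching rates. We know of no earlier such rates, even for signs.

**Training of Quantized Networks.** Kernel descriptions of low-bit training appear in [ZYW22, DSY24, Eam26]. In particular, Zhang, Yin and Wang [ZYW22] show that stochastic rounding smooths the activation and shrinks the associated kernel space. We determine how much of this smoothing any choice of weights can undo.

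**Ridge Functions and Proof Techniques.** Density of ridge functions is governed by the homogeneous polynomials that vanish on their directions [LP93]. For vectors with at most $L$ distinct entries, these polynomials are described by the Kleitman–Lovász theorem [Lov94]. Counting spherical harmonics is a standard route to lower bounds for fixed features [GMMM21], and a single neuron is known to be hard for random features [YS19]. Our features may depend on the target, so the width bound needs a different argument. It borrows the idea of state exclusion from quantum information [PBR12].

Our constructions use Richardson extrapolation and Maurey sampling [Bar93]. Extrapolating a family of product distributions also underlies the dimension-free Remez inequality of [BKS+25]. Gauss quadrature was used as a signal constellation in [WV10].

## 3 Preliminary

We define the quantized networks in Section 3.1, the error in Section 3.2 and the optimal codebook in Section 3.3.

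### 3.1 Quantization

Write $\phi_w(x):=\mathsf{ReLU}(\langle w,x\rangle)$. For $L\ge2$, let $\Omega_L$ be the set of vectors in $\mathbb R^d$ with at most $L$ distinct entries. Define
$$\mathcal F_{m,L}:=\Big\{\sum_{r=1}^m a_r\phi_{w_r}: a_r\in\mathbb R,\ w_r\in\Omega_L\Big\},\qquad \mathcal F_{\infty,L}:=\bigcup_m\mathcal F_{m,L}.$$
Each neuron may have its own real codebook.

In [DSY24], a latent vector $w$ with coordinate mean $E(w)$ and variance $V(w)$ acts through
$$Q(w):=\sqrt{V(w)}\,\mathsf{Sign}(w-E(w)\mathbf 1)+E(w)\mathbf 1\in\Omega_2 .$$
So their network always lies in $\mathcal F_{m,2}$.

Conversely, for $\alpha>0$ and a nonconstant sign vector $s$,
$$\alpha s+\beta\mathbf 1=Q\Big(\beta\mathbf 1+\alpha\,\frac{s-E(s)\mathbf 1}{\sqrt{V(s)}}\Big).$$
Output magnitudes can be absorbed into the weights. Hence the closure of their class contains $\mathcal F_{m,2}$ whenever each output sign occurs at least $m$ times.

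### 3.2 Problem Setup

For a unit vector $u$ and $m\le\infty$, define
$$\mathcal E_{m,L}(u):=\inf_{f\in\mathcal F_{m,L}}\frac{\|f-\phi_u\|^2}{\|\phi_u\|^2},\qquad \mathcal E(m,L,d):=\mathbb E_{u\sim\mathrm{Unif}(S^{d-1})}\,\mathcal E_{m,L}(u).$$
The norm is the $L^2$ norm for uniform inputs on the unit sphere. By homogeneity, Gaussian inputs give the same ratio. The error is zero when $d\le L$.

### 3.3 Recalling Gauss–Hermite Quadrature

Let $\gamma=\mathcal N(0,1)$, with orthonormal Hermite polynomials $h_j$. Let $A_L$ be the set of roots of $h_L$. There is a probability measure $\mu$ with support $A_L$ that has the same moments as $\gamma$ up to order $2L-1$. Therefore $h_0,\dots,h_{L-1}$ form an orthonormal basis of $L^2(\mu)$.

## 4 Irreducible Error and Width Scaling

Section 4.1 treats unlimited width and Section 4.2 treats finite width.

### 4.1 Irreducible Error

**Theorem 4.1 (Exact floor).** *For every fixed $L\ge2$,*
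$$\lim_{d\to\infty}d^{\frac32(1-1/L)}\,\mathcal E(\infty,L,d)=\Gamma_L:=\frac{\sqrt2}{3\pi^{3/2}}\,\Gamma\Big(1-\frac3{2L}\Big).$$
*The limit is unchanged if all hidden weights must lie in $A_L$.*

*Proof sketch.* On $\Omega_L$, almost all polynomials of degree $k=o(d)$ are accounted for by monomials with no $L$-th power. These make up a fraction of about $e^{-k^L/d^{L-1}}$ of all monomials, which gives the lower bound (Lemma C.1). For the upper bound, we reconstruct $w\mapsto\phi_w$ from its values on $A_L^d$. Each frequency band uses a slightly rotated version of polynomial interpolation (Lemma D.3). ∎

Since $A_2=\{\pm1\}$, the offsets in [DSY24] give no first-order gain over plain signs at unlimited width.

### 4.2 Width Scaling

**Theorem 4.2 (Scaling law).** *For every $L\ge2$ there are $c_L,C_L>0$ such that, for all $d>L$ and $m\ge2$,*
$$c_L\le\frac{\mathcal E(m,L,d)}{(\log m)^{-3/2}+d^{-\frac32(1-1/L)}}\le C_L .$$

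**Theorem 4.3 (Bits against width).** *There are absolute constants $c,C>0$ such that, for every $L\ge2$:*

- *Part 1. For all $d$ and $m\ge2$, with probability at least $1-3e^{-d/(128L^2)}$ over $u$,*
$$\mathcal E_{m,L}(u)\ge c\,(L^2\log m)^{-3/2}.$$
*Under Gaussian inputs, this holds even if each neuron is an arbitrary square-integrable function of $\langle w_r,x\rangle$.*
- *Part 2. For all $m\ge L^C$,*
$$\limsup_{d\to\infty}\mathcal E(m,L,d)\le C\,(L^2\log m)^{-3/2}.$$

*Proof sketch of Theorems 4.2 and 4.3.* A quantized vector is orthogonal to many differences of coordinate vectors. From these differences we build an operator that annihilates every $w_r^{\otimes k}$ but retains half of $u^{\otimes k}$ once $k\gtrsim L^2\log m$ (Appendix B). For the upper bounds, we round the target at random at several noise levels and extrapolate to zero noise. Extrapolation of order $J$ costs $e^{O(J)}$ neurons (Appendix E). ∎

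**Scaling Law for $b$-Bit Networks.** In the regime of Theorem 4.3, the effective size of a $b$-bit network is $4^b\log m$. Compensating for the loss of $j$ bits requires raising the width to the power $\Theta(4^j)$.

**Extensibility.** Theorem 4.3, Part 1 shows that biases and learned activations do not remove the logarithm. Depth can remove it, since further layers can assemble a weight from its binary digits [DLXS19]. Our upper bounds construct the network from the target. We do not claim that straight-through training attains them.

## 5 Generalization Difference

We now compare the two networks of [DSY24], first at initialization and then after training.

### 5.1 Difference at Initialization

**Corollary 5.1.** *Let $f'$ be a full-precision network of any width and output scale, with independent standard Gaussian weights and uniform output signs. Then*
$$\frac{\mathbb E\operatorname{dist}(f',\mathcal F_{\infty,2})^2}{\mathbb E\|f'\|^2}=\mathcal E(\infty,2,d)=(\Gamma_2+o(1))\,d^{-3/4}.$$

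*Proof.* Project $f'$ onto the orthogonal complement of the linear space $\mathcal F_{\infty,2}$ and expand the square. The output signs cancel the cross terms in expectation. The length and direction of each weight vector are independent. ∎

### 5.2 Difference after Training

**Corollary 5.2.** *Let $f'$ and $f\in\mathcal F_{m,2}$ be produced by any algorithms from data labeled by $\phi_u$, with $u$ uniform. If the expected relative squared error of $f'$ is at most $\mathcal E(m,2,d)/4$, then*
$$\mathbb E\,\|f-f'\|^2/\|\phi_u\|^2\ge\mathcal E(m,2,d)/4 .$$

*Proof.* Apply the triangle inequality in $L^2$. ∎

**Comparison with [DSY24].** Theorems 4.2 and 5.2 of that paper assert that the training loss and the output gap can be made arbitrarily small whenever the initial Gram matrix is positive definite. They do not hold in that generality.

To see this, take the six permutations $x_\sigma$ of $(1,2,3)/\sqrt{14}$, with labels $\operatorname{sgn}\sigma$. Every $w\in\Omega_2$ is fixed by a transposition, so $\sum_\sigma\operatorname{sgn}(\sigma)f(x_\sigma)=0$. Their loss is therefore at least $3$ at every width, whereas wide full-precision networks fit these points [DZPS19].

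Their hypothesis nevertheless holds. Up to a positive factor, the limiting Gram matrix has quadratic form
$$v\mapsto\mathbb E\Big\|\sum_\sigma v_\sigma x_\sigma\mathbf 1_{\langle Q(w),x_\sigma\rangle\ge0}\Big\|^2.$$
The offset $E(w)$ is Gaussian and independent of $w-E(w)\mathbf 1$. So for each $i$, with positive probability, the active points are exactly the two whose $i$-th entry is largest. These two points are linearly independent, and the three pairs cover the data. Thus the form is positive definite.

## 6 Conclusion

For one hidden layer, width replaces precision only logarithmically, and only down to a floor set by the dimension. We found the order of the error at all widths, the leading constant of the floor, and a codebook that attains it. The leading constant of the width term remains open, as does the test error reached by straight-through training.

## References

- [Bac17] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
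- [Bar93] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
- [BKS+25] L. Becker, O. Klein, J. Slote, A. Volberg, H. Zhang. Dimension-free discretizations of the uniform norm by small product sets. Invent. Math., 2025.
- [DLXS19] Y. Ding, J. Liu, J. Xiong, Y. Shi. On the universal approximability and complexity bounds of quantized ReLU neural networks. arXiv:1802.03646.
- [DSY24] M. Daliri, Z. Song, C. Yang. Unlocking the theory behind scaling 1-bit neural networks. arXiv:2411.01663, version of November 2024.
- [DZPS19] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
- [Eam26] A. Eamaz. Threshold kernels: how discrete jumps govern dense low-bit training. arXiv:2612.38260.
- [GL21] C. S. Güntürk, W. Li. Approximation of functions with one-bit neural networks. arXiv:2112.09181.
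- [GMMM21] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
- [HBM+22] J. Hoffmann et al. Training compute-optimal large language models. 2022.
- [KMH+20] J. Kaplan et al. Scaling laws for neural language models. 2020.
- [Lov94] L. Lovász. Stable sets and polynomials. Discrete Math., 1994.
- [LP93] V. Lin, A. Pinkus. Fundamentality of ridge functions. J. Approx. Theory, 1993.
- [Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.
- [MWM+24] S. Ma et al. The era of 1-bit LLMs: all large language models are in 1.58 bits. 2024.
- [OSB24] W. Ou, P. Schenkel, H. Bölcskei. Three quantization regimes for ReLU networks. arXiv:2405.01952.
- [PBR12] M. Pusey, J. Barrett, T. Rudolph. On the reality of the quantum state. Nature Physics, 2012.
- [Sol26] M. Soltanalian. When can depth replace precision? A resource theory of quantized neural computation. arXiv:2607.23390.
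- [WMD+23] H. Wang et al. BitNet: scaling 1-bit transformers for large language models. 2023.
- [WV10] Y. Wu, S. Verdú. The impact of constellation cardinality on Gaussian channel capacity. Allerton, 2010.
- [YGR+21] M. Yayla et al. Universal approximation theorems of fully connected binarized neural networks. arXiv:2102.02631.
- [YS19] G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.
- [Zha26] S.-Q. Zhang. On the expressive power of weight quantization in large language models. arXiv:2606.22249.
- [ZYW22] K. Zhang, M. Yin, Y.-X. Wang. Why quantization improves generalization: NTK of binary weight neural networks. arXiv:2206.05916.

# Appendix

**Roadmap.** Appendix A collects standard facts. Appendices B and C prove the lower bounds in width and in dimension. Appendix D completes Theorem 4.1, and Appendix E completes Theorems 4.2 and 4.3.

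## A Preliminary

### A.1 Notations

Put $K:=d^{1-1/L}$. The constants $c,C>0$ may change from line to line. They are absolute unless a dependence is indicated.

### A.2 Basic Facts

**Fact A.1 (Hermite expansion).** The degree-$k$ Hermite subspace of $L^2(\gamma^d)$ is isometric to the space of symmetric $k$-tensors. For unit $w$, the isometry sends $h_k(\langle w,\cdot\rangle)$ to $w^{\otimes k}$.

The relative energies $b_k:=2\langle\mathsf{ReLU},h_k\rangle^2$ sum to $1$ and vanish for odd $k\ge3$. For even $k\ge2$,
$$b_k=\frac{((k-3)!!)^2}{\pi\,k!}\sim\sqrt2\,\pi^{-3/2}k^{-5/2}.$$
Consequently,
$$\sum_{k\ge t}b_k\ge ct^{-3/2}\quad(t\ge1),\qquad\sum_kb_k\min\{1,k/t\}^2\le Ct^{-3/2}\quad(t>0).\tag{1}$$
For unit $w,w'$, we also have $2\langle\phi_w,\phi_{w'}\rangle_{\gamma^d}=\sum_kb_k\langle w,w'\rangle^k$.

**Fact A.2 (Spherical harmonics; see [Bac17, Appendix D]).** The space $\mathcal H_k$ of degree-$k$ spherical harmonics has dimension $N_k=\frac{2k+d-2}{k+d-2}\binom{k+d-2}{k}$. Its reproducing kernel $Z_u$ satisfies $\|Z_u\|^2=N_k$ and $\mathbb E_u[Z_u\otimes Z_u]=I$. For even $k\ge2$, the component of $\phi_u$ in $\mathcal H_k$ is
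$$\pm\frac{\mathbb E|x_1|}{2}\cdot\frac{(k-3)!!}{\prod_{0\le j<k/2}(d+1+2j)}\,Z_u .$$
Its relative energy $\beta_k$ is therefore positive. For $k\le d$,
$$\frac{\beta_k}{b_k}=\frac{\pi d(\mathbb E|x_1|)^2}{2}\cdot\frac{2k+d-2}{k+d-2}\prod_{0\le j<k/2}\frac{(d-1+2j)(d+2j)}{(d+1+2j)^2}=1+O(k/d).$$

**Fact A.3 ([Mas90]).** With probability at least $1-2e^{-2dt^2}$, the empirical distribution function of $d$ i.i.d. samples is uniformly within $t$ of the true one.

## B Width Lower Bound

### B.1 Excluding Quantized Tensors

**Lemma B.1.** *Suppose that:*

- *$d\ge4L$ and $\ell:=\lceil d/(4L)\rceil$;*
- *$u$ is a unit vector with $u_j-u_i\ge(j-i)/(2d^{3/2})$ whenever $j-i\ge\ell$;*
- *$w_1,\dots,w_m\in\Omega_L$.*

*Then, for every $k\ge1$ and every $T\in\operatorname{span}\{w_r^{\otimes k}\}$,*
$$\|u^{\otimes k}-T\|^2\ge1-me^{-k/(1024L^2)}.$$

*Proof.* For each pair with $j-i\ge\ell$, define
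$$E_{ij}:=\frac{\ell}{8(j-i)^2}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top .$$
The bounds $(x_i-x_j)^2\le2x_i^2+2x_j^2$ and $\sum_{n\ge\ell}n^{-2}\le2/\ell$ give $\sum E_{ij}\preceq I$. Put $E_0:=I-\sum E_{ij}\succeq0$. Call the pairs and the symbol $0$ *letters*. The numbers $u^\top E_\omega u$ form a probability distribution on letters $\omega$.

Say that the letter $ij$ *excludes* $w_r$ if $w_{r,i}=w_{r,j}$. In that case $E_{ij}w_r=0$. By Cauchy–Schwarz, at least $d^2/(2L)-d/2$ pairs $i<j$ have equal entries. At most $d(\ell-1)\le d^2/(4L)$ pairs have $j-i<\ell$. So at least $d^2/(8L)$ letters exclude $w_r$. Each has probability at least $\ell/(32d^3)$, and their total probability is at least $1/(1024L^2)$.

Let $P$ be the sum of $E_{\omega_1}\otimes\cdots\otimes E_{\omega_k}$ over the words that contain an excluding letter for every $r$. The sum over all words is $I$, so $0\preceq P\preceq I$. Also $PT=0$. Therefore
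$$\|u^{\otimes k}-T\|^2\ge\langle u^{\otimes k}-T,P(u^{\otimes k}-T)\rangle=\langle u^{\otimes k},Pu^{\otimes k}\rangle\ge1-me^{-k/(1024L^2)}.$$
The last step is a union bound, since the inner product is the probability that $k$ independent letters exclude every $w_r$. ∎

### B.2 Main Result 1: Theorem 4.3, Part 1

*Proof.* The statement is vacuous for $d<4L$. Otherwise write $u=g/\|g\|$ with $g\sim\gamma^d$. Sort the coordinates, which preserves $\Omega_L$.

With the stated probability, $\|g\|\le2\sqrt d$ and the event of Fact A.3 holds with $t=1/(16L)$. Let $\Phi$ be the Gaussian distribution function. For $j-i\ge\ell$,
$$\frac{g_j-g_i}{2}\ge\Phi(g_j)-\Phi(g_i)\ge\frac{j-i}{d}-\frac1{8L}\ge\frac{j-i}{2d}.$$
So Lemma B.1 applies, simultaneously to all choices of the $w_r$.

By Fact A.1, the degree-$k$ component of any sum of ridge functions in the directions $w_r$ lies in $\operatorname{span}\{w_r^{\otimes k}\}$. Each $k\ge1024L^2\log(2m)$ thus contributes at least $b_k/2$ to the relative error. Now apply (1). ∎

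## C Dimension Lower Bound

**Lemma C.1.** *Fix $L\ge2$.*

- *Part 1. $\mathcal E(\infty,L,d)>0$ for every $d>L$.*
- *Part 2. $\liminf_{d\to\infty}K^{3/2}\,\mathcal E(\infty,L,d)\ge\Gamma_L$.*

*Proof.* Let $V_k:=\operatorname{span}\{Z_w:w\in\Omega_L\cap S^{d-1}\}$. For even $k\ge2$, it contains the degree-$k$ component of every network in $\mathcal F_{\infty,L}$. Fact A.2 gives $\mathbb E_u\operatorname{dist}(Z_u,V_k)^2=N_k-\dim V_k$, so
$$\mathcal E(\infty,L,d)\ge\sum_{k\ge2\text{ even}}\beta_k\Big(1-\frac{\dim V_k}{N_k}\Big).\tag{2}$$
The orthogonal complement of $V_k$ in $\mathcal H_k$ consists of the harmonic polynomials that vanish on $\Omega_L$. Hence $\dim V_k$ is the dimension of the restriction of $\mathcal H_k$ to $\Omega_L$.

**Proof of Part 1.** The polynomial $p=\prod_{i<j\le L+1}(x_i-x_j)$ vanishes on $\Omega_L$. It is harmonic, because its Laplacian is antisymmetric and has lower degree. Since $\sum_i\partial_ip=0$, the product $p\sum_ix_i$ is harmonic too. One of these two has even degree, so (2) has a positive term.

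**Proof of Part 2.** Let $S_k:=\binom{d+k-1}{k}$ count the monomials of degree $k$. Let $D_k$ count those whose exponents are all below $L$.

For each $w\in\Omega_L$, fix numbers $c_1(w),\dots,c_L(w)$ such that
$$w_i^L=\sum_{j=1}^Lc_j(w)\,w_i^{L-j}\quad\text{for all } i.$$
By repeated substitution, every degree-$k$ monomial agrees on $\Omega_L$ with a linear combination of the functions
$$c_1^{\nu_1}\cdots c_L^{\nu_L}\,w^\alpha,\qquad\max_i\alpha_i<L,\qquad\sum_jj\nu_j+|\alpha|=k .$$
At most $2^n$ choices of $\nu$ have $\sum_j j\nu_j=n$, and $D_{k-n}\le S_{k-n}\le(k/d)^nS_k$. Also $N_k=S_k-S_{k-2}$. For $k=o(d)$ we obtain
$$\dim V_k/N_k\le D_k/S_k+O(k/d).$$

Now let $k/K\to t\in(0,\infty)$. Let $Y$ be the number of exponents that are at least $L$ in a uniformly random degree-$k$ monomial. For fixed $n$,
$$\mathbb E\binom Yn=\binom dn\frac{S_{k-nL}}{S_k}\longrightarrow\frac{t^{nL}}{n!}.$$
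So $Y$ converges in distribution to a Poisson variable with mean $t^L$, and $D_k/S_k\to e^{-t^L}$.

View (2) as the integral of a step function of $t=k/K$, with steps of length $2/K$. Facts A.1 and A.2 and Fatou's lemma give
$$\liminf_{d\to\infty} K^{3/2}\mathcal E(\infty,L,d)\ge\frac{\sqrt2}{2\pi^{3/2}}\int_0^\infty\frac{1-e^{-t^L}}{t^{5/2}}\,dt=\Gamma_L .$$
The last step is an integration by parts. ∎

## D Interpolation on the Gauss–Hermite Grid

Throughout this appendix, $L$ is fixed and $d\to\infty$.

### D.1 Setup

Define
$$y(w,x):=\langle w,x\rangle/\sqrt d,\qquad\psi:=\mathsf{ReLU}(y),\qquad e_\xi:=e^{\mathrm i\xi y}.$$
We regard these as elements of both $L^2(\mu^d\times\gamma^d)$ and $L^2(\gamma^d\times\gamma^d)$. In both spaces $\|\psi\|^2=1/2$.

The length and direction of $g\sim\gamma^d$ are independent. So any possibly randomized choice of $f_g\in\mathcal F_{m,L}$ satisfies
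$$\mathcal E(m,L,d)\le2\,\mathbb E\|\psi(g,\cdot)-f_g\|_{\gamma^d}^2 .\tag{3}$$
An operator $T:L^2(\mu^d)\to L^2(\gamma^d)$ will act on the weight variable only. If $T$ is real, then $(T\psi)(g,\cdot)$ is a network with weights in $A_L$. Its contribution to the right side of (3) is $2\|\psi-T\psi\|^2$.

Let $U_0:L^2(\mu)\to L^2(\gamma)$ send $h_j$ to $h_j$ for $j<L$. The isometry $\mathcal I:=U_0^{\otimes d}$ is polynomial interpolation on $A_L^d$. In either weight space, *level $k$* is the closed span of the products $\prod_ih_{\alpha_i}(w_i)$ with exactly $k$ nonzero indices. In $L^2(\mu^d)$ the indices are restricted to $\alpha_i<L$.

### D.2 One Coordinate

For scalars $z,x$, put $\chi_s(z,x):=e^{\mathrm iszx}$, so that $e_\xi=\chi_{\xi/\sqrt d}^{\otimes d}$. Write $h_L(x)=\sum_j\eta_jx^j$ and define
$$q_{s,t}(z,x):=\mathrm i^Lh_L(z)\sum_{j=0}^L\eta_jt^{L-j}(sx)^j .$$
This function is homogeneous of degree $L$ in $(s,t)$ and is orthogonal to $zx$ in $L^2(\gamma^2)$. Moreover, $\|q_{s,|s|}\|=|s|^L$.

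**Lemma D.1.** *The map $U_0$ belongs to a family of real isometries $U_t:L^2(\mu)\to L^2(\gamma)$ such that, for $|s|\le1$ and $0\le t\le1$,*
$$\|\chi_s-U_t\chi_s-q_{s,t}\|\le C_L(|s|+t)^{L+1}.$$

*Proof.* For $j<L$, put $\epsilon_j:=-\mathrm i^{L-j}\sqrt{j!}\,\eta_j$. This is real, because $\eta_j=0$ when $L-j$ is odd. Define a skew-symmetric operator on $L^2(\gamma)$ by
$$X_th_j:=\epsilon_jt^{L-j}h_L\quad(j<L),\qquad X_th_L:=-\sum_{j<L}\epsilon_jt^{L-j}h_j,$$
and $X_th_j:=0$ for $j>L$. Set $U_t:=e^{X_t}U_0$.

In both $L^2(\mu\times\gamma)$ and $L^2(\gamma^2)$, the function $\chi_s$ is within $O_L(|s|^{L+1})$ of
$$p_s:=\sum_{n\le L}\frac{(\mathrm iszx)^n}{n!}=\sum_{j\le L}\alpha_j(x)h_j(z),\qquad\alpha_j=\frac{(\mathrm isx)^j}{\sqrt{j!}}+O_L(|s|^{j+1}).$$
Since $h_L$ vanishes on $A_L$,
$$p_s-U_0p_s=\alpha_Lh_L,\qquad X_tU_0p_s=h_L\sum_{j<L}\epsilon_jt^{L-j}\alpha_j .$$
The first expression minus the second is $q_{s,t}+O_L((|s|+t)^{L+1})$. The second has norm $O_L((|s|+t)^L)$, and $\|X_t\|=O_L(t)$. So the higher terms of $e^{X_t}$ are absorbed in the error. ∎

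### D.3 Frequencies and Levels

Put $\tilde e_\xi:=e_\xi-1-\mathrm i\xi y\mathbf 1_{|\xi|\le1}$. Define the norm-convergent integrals
$$F:=\int_{\mathbb R}\tilde e_\xi\,\frac{d\xi}{\xi^2}=-\pi|y|,\qquad F_\Lambda:=\int_{|\xi|\ge\Lambda}e_\xi\,\frac{d\xi}{\xi^2}.$$
The next lemma shows that a frequency band can be isolated by acting on the weights alone.

**Lemma D.2.** *Suppose that:*

- *$\tau>0$ is fixed and $\Lambda=\tau\sqrt K$;*
- *$\Pi$ projects $L^2(\mu^d)$ onto the levels $k\ge\Lambda^2$.*

*Then:*

- *Part 1. For large $d$, $\|F_\Lambda\|\le C\Lambda^{-3/2}$ in both spaces.*
- *Part 2. $\|\Pi F-F_\Lambda\|=o(K^{-3/4})$ in $L^2(\mu^d\times\gamma^d)$.*

*Proof.* Under either weight law, $\|w\|^2\ge d/2$ except with probability $e^{-cd}$. Given such a $w$, the variable $y$ has density at most $1$. For $\varphi\in L^1(\mathbb R)\cap L^2(\mathbb R)$, Plancherel's identity gives
$$\Big\|\int\varphi(\xi)e_\xi\,d\xi\Big\|^2\le2\pi\|\varphi\|_2^2+e^{-cd}\|\varphi\|_1^2 .\tag{4}$$
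This proves Part 1.

For Part 2, split $\chi_s$ into its mean over $z\sim\mu$ and the remainder. The remainder has squared norm
$$p(s)=1-\mathbb E_{z,z'\sim\mu}\,e^{-s^2(z-z')^2/2}.$$
So the squared norms of the level components of $e_\xi$ are the probabilities of $\mathrm{Bin}(d,p(\xi/\sqrt d))$. The function $p$ increases in $|s|$. It satisfies $p(s)\le s^2$, and $p(s)\sim s^2$ as $s\to0$.

Fix $\delta\in(0,1/2)$. Since $\Lambda=o(\sqrt d)$, Chernoff bounds give, for large $d$,
$$\begin{aligned}\|(1-\Pi)e_\xi\|&\le e^{-c_\delta\Lambda^2}&&\text{if }|\xi|\ge(1+\delta)\Lambda,\\ \|\Pi e_\xi\|&\le\min\{1,\xi^2\}\,e^{-c_\delta\Lambda^2}&&\text{if }|\xi|\le(1-\delta)\Lambda.\end{aligned}$$
For $|\xi|\le1$ we used $\Pr[\mathrm{Bin}(d,p)\ge k]\le(dp)^k/k!$.

Since $\Pi\tilde e_\xi=\Pi e_\xi$ for large $d$, the difference $\Pi F-F_\Lambda$ equals
$$\Pi\int_{(1-\delta)\Lambda<|\xi|<\Lambda}e_\xi\frac{d\xi}{\xi^2}-(1-\Pi)\int_{\Lambda\le|\xi|<(1+\delta)\Lambda}e_\xi\frac{d\xi}{\xi^2}+O(e^{-c_\delta\Lambda^2}).$$
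By (4), its norm is at most $(C\sqrt\delta+o(1))\Lambda^{-3/2}$. Let $\delta\to0$. ∎

### D.4 Main Result 2: Theorem 4.1

Theorem 4.1 follows from Lemma C.1, inequality (3) and Part 1 of the next lemma.

**Lemma D.3.** *Let $T$ range over the real operators $L^2(\mu^d)\to L^2(\gamma^d)$.*

- *Part 1. $\limsup_{d\to\infty}K^{3/2}\inf_T2\|\psi-T\psi\|^2\le\Gamma_L$.*
- *Part 2. $\|\psi-\mathcal I\psi\|^2\le C_LK^{-3/2}$ for all $d$.*

*Proof.* **Choice of $T$.** Fix $\epsilon>0$ and an integer $n\ge1$. Put
$$R:=n\epsilon,\qquad\Lambda_j:=j\epsilon\sqrt K,\qquad\sigma:=\sqrt{K/d}.$$
Note that $\sigma^L=d^{-1/2}$. For $0\le j<n$, let $\Pi_j$ project onto the levels in $[\Lambda_j^2,\Lambda_{j+1}^2)$. Let $\Pi_n$ project onto the remaining levels. Define
$$T_j:=e^{-(j\epsilon)^{2L}/2}\,U_{j\epsilon\sigma}^{\otimes d}\quad(j<n),\qquad T_n:=\mathcal I,\qquad T:=\sum_{j=0}^nT_j\Pi_j .$$
Each $T_j$ is a contraction, and $T_0=\mathcal I$ reproduces $1$ and $y$. For large $d$, so does $T$. Since $\psi=(y+|y|)/2$,
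$$2\|\psi-T\psi\|^2=\frac{1}{2\pi^2}\|F-TF\|^2 .\tag{5}$$

For $\Lambda_j\le|\xi|<\Lambda_{j+1}$ with $j<n$, put $\Delta_\xi:=e_\xi-T_je_\xi$. Set $\Delta_\xi:=0$ for $|\xi|\ge\Lambda_n$. By Lemma D.2, up to errors of norm $o(K^{-3/4})$,
$$\Pi_0F=F-F_{\Lambda_1},\qquad\Pi_jF=F_{\Lambda_j}-F_{\Lambda_{j+1}}\quad(0<j<n),\qquad\Pi_nF=F_{\Lambda_n}.$$
The constant and linear terms cancel in the lowest band. Bounding the top band by Lemma D.2, Part 1, we get
$$K^{3/4}\|F-TF\|\le\sqrt{I_d}+CR^{-3/2}+o(1),\qquad I_d:=K^{3/2}\Big\|\int\Delta_\xi\frac{d\xi}{\xi^2}\Big\|^2 .\tag{6}$$
Substitute $\xi=\tau\sqrt K$ and $\xi'=\xi+\zeta=\tau'\sqrt K$. Then
$$I_d=\iint\frac{\langle\Delta_\xi,\Delta_{\xi'}\rangle}{(\tau\tau')^2}\,d\tau\,d\zeta .\tag{7}$$

**Pointwise limit.** For $|\tau|<R$, put $\theta:=\epsilon\lfloor|\tau|/\epsilon\rfloor$, $a:=\chi_{\tau\sigma}$ and $b:=U_{\theta\sigma}\chi_{\tau\sigma}$. Thus
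$$\Delta_\xi=a^{\otimes d}-e^{-\theta^{2L}/2}\,b^{\otimes d}.$$
Define $a',b'$ from $\tau'$ in the same way.

These four unit vectors are conjugated by the substitution $x\mapsto-x$, so their inner products are real. For any two of them,
$$\langle v^{\otimes d},v'^{\otimes d}\rangle=\big(1-\tfrac12\|v-v'\|^2\big)^d.\tag{8}$$
Fix $\zeta$ and $\tau\notin\epsilon\mathbb Z$. For large $d$, both frequencies lie in the same band. Dominated convergence and Lemma D.1 give
$$\sqrt d\,(a'-a)\to\mathrm i\zeta zx,\qquad\sqrt d\,(a-b)\to q_{\tau,\theta},\qquad\sqrt d\,(a'-b')\to q_{\tau,\theta}.$$
Because $q_{\tau,\theta}\perp zx$, equation (8) yields $\langle\Delta_\xi,\Delta_{\xi'}\rangle\to e^{-\zeta^2/2}G_\epsilon(\tau)$, where
$$G_\epsilon(\tau):=1+e^{-\theta^{2L}}-2e^{-(\theta^{2L}+\|q_{\tau,\theta}\|^2)/2}.$$

**Domination.** In this step, constants may depend on $L,\epsilon,n$. Let $|\tau|,|\tau'|<R$ and let $d$ be large.

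We have $\langle a,a'\rangle=(1+\zeta^2/d)^{-1/2}$ with $\zeta^2/d\le4R^2\sigma^2=o(1)$. Hence $d\|a-a'\|^2\ge\zeta^2/2$. By Lemma D.1, $\|a-b\|$ and $\|a'-b'\|$ are at most $C/\sqrt d$. So for $v\in\{a,b\}$ and $v'\in\{a',b'\}$,
$$\zeta^2/4-C\le d\|v-v'\|^2\le d.$$
By (8), $|\langle\Delta_\xi,\Delta_{\xi'}\rangle|\le Ce^{-\zeta^2/8}$.

In the lowest band, (8), Bernoulli's inequality and Lemma D.1 give
$$\|\Delta_\xi\|^2\le d\|a-b\|^2\le C\tau^{2L}.$$
In the other bands, $\|\Delta_\xi\|\le2$ and $|\tau|\ge\epsilon$. Hence $|\langle\Delta_\xi,\Delta_{\xi'}\rangle|\le C(\tau\tau')^2$ as well.

Take the geometric mean of these two bounds, with weights $1/8$ and $7/8$. The integrand of (7) is then bounded in absolute value by
$$C|\tau\tau'|^{-1/4}e^{-\zeta^2/64}\,\mathbf 1_{|\tau|,|\tau'|<R}.$$
By Cauchy–Schwarz, its $L^{3/2}(d\tau)$ norm is at most $Ce^{-\zeta^2/64}$, uniformly in $d$. Uniform integrability in $\tau$ and dominated convergence in $\zeta$ now give
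$$I_d\to\sqrt{2\pi}\int_{-R}^RG_\epsilon(\tau)\,\tau^{-4}\,d\tau .\tag{9}$$

**Proof of Part 1.** Let $\epsilon=R/n\to0$ with $R$ fixed. Then $G_\epsilon(\tau)\to1-e^{-\tau^{2L}}$. Since $\theta\le|\tau|$, we have $0\le G_\epsilon(\tau)\le C_L\tau^{2L}$, so the integrals in (9) converge. Next let $R\to\infty$. By (5), (6) and (9), the limit superior is at most
$$\frac{\sqrt{2\pi}}{2\pi^2}\int_{\mathbb R}\frac{1-e^{-\tau^{2L}}}{\tau^4}\,d\tau=\frac{\sqrt{2\pi}}{2\pi^2}\cdot\frac23\,\Gamma\Big(1-\frac3{2L}\Big)=\Gamma_L .$$

**Proof of Part 2.** Take $n=\epsilon=1$, so that $T=\mathcal I$. Then (5), (6) and (9) give the bound for large $d$. Enlarge $C_L$ to cover the remaining $d$. ∎

## E Extrapolation and Sampling

### E.1 Extrapolation

Our random quantizers have two parameters. The parameter $\rho$ shrinks the signal, and $s$ damps large Gaussian coordinates. We extrapolate to $(\rho,s)=(1,0)$.

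**Lemma E.1.** *Let $\lambda\in(0,1)$ and let $J\ge1$ be an integer. There are numbers $M_k\in[0,1]$ and a finitely supported signed measure $\nu$ on $[\lambda^2,\lambda]\times[\frac1{64},\frac1{32}]$ such that:*

- *Part 1. The total variation satisfies $\|\nu\|\le(22/\lambda)^{5J}$.*
- *Part 2. $1-M_k\le2(1-\lambda)k/J$ for every $k\ge0$.*
- *Part 3. Let $G$ be Banach-valued and analytic near the disc $|s|\le1/8$, with $\|G\|\le\lambda^{-k}$ on the disc. Then*
$$\Big\|\int\rho^kG(s)\,d\nu-M_kG(0)\Big\|\le2^{-J}.$$

*Proof.* Take equally spaced nodes $\lambda^2=\rho_0<\dots<\rho_J=\lambda$. Let $\nu_1$ carry their Lagrange weights for evaluation at $1$, and put $M_k:=\int\rho^k\,d\nu_1$.

Let $N:=\lceil J\log_3(22/\lambda)\rceil$. Take equally spaced nodes $\frac1{64}=s_0<\dots<s_N=\frac1{32}$, and let $\nu_2$ carry their Lagrange weights for evaluation at $0$. Set $\nu:=\nu_1\times\nu_2$.

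**Proof of Part 1.** Since $1-\rho_j\le2(1-\lambda)$,
$$\|\nu_1\|\le\sum_{j=0}^J\frac{(2(1-\lambda))^J}{j!\,(J-j)!\,(\lambda(1-\lambda)/J)^J}=\frac{(4J/\lambda)^J}{J!}\le(11/\lambda)^J .$$
In the same way, $\|\nu_2\|\le11^N$. Multiply the two bounds.

**Proof of Part 2.** The divided-difference formula for the interpolation error of $\rho^k$ gives
$$1-M_k=\sum_{\substack{n_0,\dots,n_J\ge0\\ n_0+\dots+n_J\le k-J-1}}\ \prod_{j=0}^J(1-\rho_j)\rho_j^{n_j}.$$
This is the probability of reaching $J+1$ successes within $k$ trials, when the success probability after $j$ successes is $1-\rho_j$. So $M_k\in[0,1]$. The expected number of successes is at most $2(1-\lambda)k$, and Markov's inequality gives the bound.

**Proof of Part 3.** Hermite's remainder formula states that
$$G(0)-\int G\,d\nu_2=\frac1{2\pi\mathrm i}\oint_{|s|=1/8}\frac{G(s)}s\prod_{j=0}^N\frac{-s_j}{s-s_j}\,ds .$$
Each factor in the product has modulus at most $1/3$. So the remainder has norm at most $3^{-N}\lambda^{-k}$. Multiplying by $M_k\le(11/\lambda)^J\lambda^k$ gives at most $2^{-J}$. ∎

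### E.2 Sampling

Suppose that each $(\rho,s)\in\operatorname{supp}\nu$ specifies a random quantization $w\in\Omega_L$ of $g$, with $\mathbb E\|w\|^2\le Bd$. Put
$$\Psi(g,x):=\int\mathbb E_{\rho,s}[\psi(w,x)\mid g]\,d\nu .$$
Draw $m$ independent pairs $(\rho,s)$ from $|\nu|/\|\nu\|$, and draw one $w$ for each. Give the resulting neuron $\psi(w,\cdot)$ the coefficient $\operatorname{sign}(\nu(\rho,s))\|\nu\|/m$. Given $g$, this network has mean $\Psi(g,\cdot)$. By (3) and the bias–variance decomposition,
$$\mathcal E(m,L,d)\le2\|\psi-\Psi\|^2+B\|\nu\|^2/m .\tag{10}$$
In both applications we take
$$J:=\Big\lfloor\frac{\log m}{20\log(22/\lambda)}\Big\rfloor .$$
If $J\ge1$, the last term of (10) is at most $Bm^{-1/2}$.

### E.3 Main Result 3: Theorem 4.2

*Proof.* **Lower bound.** Lemma C.1 gives $\mathcal E(m,L,d)\ge c_LK^{-3/2}$ for all $d>L$. For $d\ge256L^2$, Theorem 4.3, Part 1 gives $\mathcal E(m,L,d)\ge c_L(\log m)^{-3/2}$. For the finitely many smaller $d>L$, this second bound follows from the first after decreasing $c_L$.

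**Choice of quantizer.** Define $B_s:L^2(\mu)\to L^2(\gamma)$ by $B_s1:=1$ and
$$(B_sh_j)(z):=h_j(z)e^{-sz^2}-\mathbb E_{Z\sim\gamma}\big[h_j(Z)e^{-sZ^2}\big],\qquad1\le j<L.$$
This family is analytic for $|s|<1/4$, and $B_0=U_0$. It sends mean-zero functions to mean-zero functions. For $s\in[\frac1{64},\frac1{32}]$, the functions $B_sh_j$ are uniformly bounded.

We can therefore choose $\lambda=\lambda(L)\in(0,1)$ small enough for two conditions to hold. First, $\|B_s\|\le1/\lambda$ for $|s|\le1/8$. Second,
$$P_{\rho,s}(a\mid z):=\mu(a)\Big(1+\rho\sum_{j=1}^{L-1}h_j(a)(B_sh_j)(z)\Big)\ge0$$
for all $a\in A_L$, $z\in\mathbb R$, $\rho\in[0,\lambda]$ and $s\in[\frac1{64},\frac1{32}]$. These numbers sum to $1$ over $a$. Quantize the coordinates of $g$ independently by this rule.

If $J=0$, then $m$ is bounded in terms of $L$, and the bound $\mathcal E\le1$ suffices. Assume $J\ge1$.

**Bounding the bias.** The conditional expectation operator of $P_{\rho,s}$ sends $1$ to $1$ and $h_j$ to $\rho B_sh_j$ for $1\le j<L$. Its $d$-th tensor power acts on level $k$ as $\rho^kB_s^{\otimes d}$.

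Level $k$ is an orthogonal sum over $k$-subsets of the coordinates, and $B_s^{\otimes d}$ respects this decomposition. So it maps level $k$ into level $k$ with norm at most $\lambda^{-k}$.

Let $M$ multiply level $k$ of $L^2(\gamma^d)$ by $M_k$. Applying Lemma E.1, Part 3 on each level gives $\|\Psi-M\mathcal I\psi\|\le2^{-J}$. Since $\|M\|\le1$,
$$\|\psi-\Psi\|\le\|(1-M)\psi\|+\|\psi-\mathcal I\psi\|+2^{-J}.$$
Hermite products are eigenvectors of $M$, and the level of each is at most its degree. The component of $\psi$ of degree $k$ in the weights has squared norm $b_k/2$. By Lemma E.1, Part 2 and (1),
$$2\|(1-M)\psi\|^2\le\sum_kb_k\min\{1,2k/J\}^2\le CJ^{-3/2}.$$

**Combination.** Apply Lemma D.3, Part 2 and (10) with $B=\max_{a\in A_L}a^2$. We obtain
$$\mathcal E(m,L,d)\le C_L\big(J^{-3/2}+K^{-3/2}+m^{-1/2}\big).$$
Since $J\ge c_L\log m$, the upper bound follows. ∎

### E.4 Main Result 4: Theorem 4.3, Part 2

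*Proof.* Theorem 4.2 covers $L\le8$, so assume $L\ge9$.

**Choice of quantizer.** Let $n:=\lfloor(L-1)/2\rfloor\ge4$. Use the $2n+1$ values $\pm t_j$, where $t_j:=j/(n+1-j)$ for $0\le j\le n$. They satisfy
$$t_n=n,\qquad t_{j+1}-t_j\le\frac{2(1+t_j)^2}{n+1}.$$
Define $v_s(z):=z$ for $|z|\le n$ and $v_s(z):=ze^{-sz^2}$ otherwise. For $s\in[\frac1{64},\frac1{32}]$ we have $|v_s(z)|\le\min\{|z|,n\}$, because $\max_z|z|e^{-z^2/64}<4$.

Let $Z\sim\gamma$, and let $W$ be the unbiased random rounding of $v_s(Z)$ to its two neighboring values. Then
$$\varsigma^2:=\mathbb EW^2\le1+\frac{\mathbb E(1+|Z|)^4}{(n+1)^2}\le1+\frac{C_0}{L^2}$$
for an absolute constant $C_0$. After enlarging $C_0$, we also have, for complex $|s|\le1/8$,
$$\|v_s\|_{L^2(\gamma)}^2\le1+\mathbb E\big[Z^2e^{Z^2/4}\mathbf 1_{|Z|>n}\big]\le1+\frac{C_0}{L^2}.$$
Put $\lambda:=(1+C_0/L^2)^{-1/2}$. Then $\lambda\ge c$ and $1-\lambda\le C/L^2$. In particular, $J\ge\max\{1,c\log m\}$ when $m\ge L^C$.

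For $\rho\in[\lambda^2,\lambda]$, multiply $W/\varsigma$ by an independent random sign of mean $\rho\varsigma\le1$. The result takes at most $L$ values and has second moment $1$. Its conditional mean is $\rho v_s(Z)$. Apply this rule independently to the coordinates of $g$.

**Bounding the bias.** Let $w,w'$ be conditionally independent quantizations of $g$, with parameters $(\rho,s)$ and $(\rho',s')$. By the law of large numbers,
$$\|w\|^2/d\to1,\qquad\|w'\|^2/d\to1,\qquad\langle w,w'\rangle/d\to\langle\rho v_s,\rho'v_{s'}\rangle.$$
The variables $\|w\|\|w'\|/d$ are uniformly integrable, so Fact A.1 gives
$$2\,\mathbb E[\psi(w,x)\psi(w',x)]\to\sum_kb_k\langle\rho v_s,\rho'v_{s'}\rangle^k .$$
The same holds when either vector is $g$ itself, with parameters $(1,0)$. Expanding the square, we get
$$\begin{aligned}\lim_{d\to\infty}2\|\psi-\Psi\|^2&=\sum_kb_k\Big\|v_0^{\otimes k}-\int\rho^kv_s^{\otimes k}\,d\nu\Big\|^2\\&\le\sum_kb_k\big(1-M_k+2^{-J}\big)^2\\&\le C(L^2J)^{-3/2}+2\cdot4^{-J}.\end{aligned}$$
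The second step is Lemma E.1, Part 3 with $G(s)=v_s^{\otimes k}$. The third step uses Lemma E.1, Part 2 and (1).

**Combination.** By (10) with $B=1$,
$$\limsup_{d\to\infty}\mathcal E(m,L,d)\le C(L^2\log m)^{-3/2}+Cm^{-c}.$$
If $m\ge L^{6/c}$, then $m^{-c}\le L^{-3}m^{-c/2}\le C(L^2\log m)^{-3/2}$. This completes the proof. ∎
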